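# Adding Loss Spaces under Bandit Feedback: The Exact Law for Regret Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandits whose loss vectors lie in a Minkowski sum of atomic norm balls. With full information, Barman, Gopalan and Saha showed how regret bounds for the summands combine into a bound of the same order for the sum, and they left the bandit setting open. We determine, up to logarithmic factors, what the bandit regret rates of the summands imply for the sum. Suppose the two hardest summands have rates $T^{\alpha_1}$ and $T^{\alpha_2}$, where $\alpha_1\ge\alpha_2\ge 1/2$. If $\alpha_1+\alpha_2<3/2$, the sum has regret $\tilde O(T^\beta)$ with

$$\beta=\min\Big\{\frac{1}{4(1-\alpha_1)},\ \frac{4(1-\alpha_2)}{7-2\alpha_1-6\alpha_2}\Big\},$$

and this exponent is optimal for every such pair. If $\alpha_1+\alpha_2\ge 3/2$, the sum can have linear regret. The upper bound needs nothing from the summands beyond convexity, symmetry and their regret rates.

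## 1 Introduction

An online learner who knows something about the geometry of the losses can often beat the worst-case regret. The losses may have low rank, vary smoothly across actions, or have small norm. Often several such effects are present together, and the loss vector is a sum of components, each with its own structure.

Barman, Gopalan and Saha (2017) studied these *additive loss spaces* for prediction with expert advice. They showed that adding the regularizers adapted to two atomic norm balls gives a mirror descent algorithm for the Minkowski sum of the balls. Its regret is comparable to the sum of the two original bounds, so new guarantees follow from old ones. They proposed structured losses with bandit feedback as a direction for future work.

Under bandit feedback, the components can interfere with one another. A learner for the first component may depend on a few informative arms. The second component, although easy on its own, may mask the signal at those arms or make them expensive to play. We ask how much harm this can do: *given only the bandit regret rates of the summands, what can be guaranteed for their sum?*

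**Our Results and Techniques:** We answer this question for every choice of polynomial rates. For $1>\alpha_1\ge\alpha_2\ge1/2$, define

$$\beta(\alpha_1,\alpha_2)=\begin{cases}\min\Big\{\dfrac{1}{4(1-\alpha_1)},\ \dfrac{4(1-\alpha_2)}{7-2\alpha_1-6\alpha_2}\Big\}&\text{if }\alpha_1+\alpha_2<3/2,\\[2mm] 1&\text{otherwise.}\end{cases}\tag{1}$$

A sum of any fixed number of atomic loss spaces has regret $\tilde O(T^\beta)$, where $\alpha_1,\alpha_2$ are the exponents of the two hardest summands (Theorem 7). Two summands suffice for a matching lower bound (Theorem 11).

| $(\alpha_1,\alpha_2)$ | $(\frac12,\frac12)$ | $(\frac35,\frac12)$ | $(\frac23,\frac12)$ | $(\frac23,\frac23)$ | $(\frac34,\frac12)$ | $(\frac34,\frac23)$ | $(\frac34,\frac34)$ |
|---|---|---|---|---|---|---|---|
| $\beta$ | $\frac12$ | $\frac58$ | $\frac34$ | $\frac34$ | $\frac45$ | $\frac89$ | $1$ |

*Table 1: Optimal regret exponents for additive loss spaces.*

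The law has three notable consequences:

- The rate $\sqrt T$ is preserved under addition, and no rate $T^\alpha$ with $1/2<\alpha<1$ is.
- Polynomially sublinear regret is guaranteed exactly when $\alpha_1+\alpha_2<3/2$. This threshold does not depend on the number of arms (Corollary 9).
- The deterioration does not compound, since a third summand that is no harder than the first two leaves the exponent unchanged.

For the upper bound, we extract a linear estimator from the regret guarantee of each summand. A spectral splitting then separates each summand into a low-dimensional part and a small remainder, and these descriptions can be added. We combine them in two ways, one for each term in (1). The lower bound uses informative arms at a geometric sequence of scales. The second summand masks the coarse scales and charges for the fine ones.

**Related work.** The best-studied sum in the bandit literature is the misspecified linear bandit, a subspace of dimension $d$ plus a cube of radius $\epsilon$ (Ghosh et al., 2017). Du et al. (2020) and Lattimore et al. (2020) showed that the error can be amplified by about $\sqrt d$. Liu et al. (2024) give algorithms for adversarial losses with corruption or misspecification. Bogunovic and Krause (2021) and Maran and Szepesvári (2026) treat kernel classes plus a cube. These results start from an explicit linear or kernel model, whereas our summands are arbitrary symmetric convex sets.

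General theories evaluate one class at a time. Foster et al. (2022) control adversarial regret by the decision-estimation coefficient of the convex hull. Chen et al. (2024) and Hanneke and Wang (2026) characterize learnability in the stochastic and adversarial noisy settings, respectively. We know of no earlier bound on the bandit regret of a sum in terms of the regrets of general summands.

Several ingredients have precedents. Passing from a two-point lower bound to a linear estimator on a convex class is classical (Donoho, 1994). Using least squares to turn $L_2$ approximation into pointwise error bounds is a standard method in sampling recovery (Krieg et al., 2023). Algorithm 1 follows the optimistic exponential-weights methods of Auer et al. (2002) and Bartlett et al. (2008), and bonuses for misspecification appear in Liu et al. (2024). Our lower bound builds on the nearly orthogonal vectors of Du et al. (2020) and the informative but costly arms of Hao et al. (2020).

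## 2 Notation and Preliminaries

We view vectors in $\mathbb R^N$ as functions on the set of arms $[N]$, where $N\ge2$. The all-ones vector is $\mathbf 1$, the standard basis vectors are $\mathbf e_x$, and $\Delta_N$ is the simplex. For $q\in\Delta_N$, let $\|g\|_q^2=\sum_x q(x)g(x)^2$ be the squared norm of $L_2(q)$.

For a matrix $A$ and $\mu,q\in\Delta_N$, put

$$s_\mu(A;x)=\sum_z\frac{A_{xz}^2}{\mu(z)},\qquad \|A\|_{\mu\to q}^2=\sum_x q(x)\,s_\mu(A;x),$$

with $0/0=0$. Thus $\sqrt{s_\mu(A;x)}$ is the norm of the functional $g\mapsto (Ag)(x)$ on $L_2(\mu)$. The quantity $\|A\|_{\mu\to q}$ is the Hilbert–Schmidt norm of $A:L_2(\mu)\to L_2(q)$.

Let $q$ have support $X$, and let $W\subseteq\mathbb R^N$ be a subspace. The least-squares map $P_W$ restricts a vector to $X$ and projects it orthogonally, in $L_2(q)$, onto the restriction of $W$. It satisfies $\|P_W\|_{q\to q}^2\le\dim W$. If $g-e\in W$, then for $x\in X$,

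$$|g(x)-(P_Wg)(x)|\le\|e\|_\infty+\sqrt{s_q(P_W;x)}\,\|e\|_q.\tag{2}$$

By Jensen's inequality, the $q$-average of $\sqrt{s_q(P_W;\cdot)}$ is at most $\sqrt{\dim W}$.

### 2.1 Problem setup

An *atomic loss space* is a convex, compact, centrally symmetric subset of $[-1,1]^N$. The *additive loss space* of $\mathcal L_1,\dots,\mathcal L_k$ is

$$\mathcal L=(\mathcal L_1+\dots+\mathcal L_k)\cap[-1,1]^N.$$

The learner knows the spaces. In round $t$, an adaptive and possibly randomized adversary chooses $l_t\in\mathcal L$ and an offset $\xi_t\in[-1,1]$. Simultaneously, the learner draws an arm $I_t$. It then observes only $y_t=l_t(I_t)+\xi_t$. We write $R_T(\mathcal L)$ for the minimax value of

$$\mathbb E\Big[\sum_{t=1}^T l_t(I_t)-\min_{x\in[N]}\sum_{t=1}^T l_t(x)\Big].$$

The *regret against* $X\subseteq[N]$ restricts the minimum to $X$. All these regrets are at most $2T$.

The offset is common to all arms, and it allows for bounded observation noise. If $\mathbf 1\in\mathcal L$, then $(l_t+\xi_t\mathbf 1)/2\in\mathcal L$, so removing the offset changes the minimax regret by at most a factor of two. For spaces containing $\mathbf 1$, this is therefore the usual adversarial bandit game with exact feedback.

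### 2.2 Exponential weights with biased estimates

Fix $X\subseteq[N]$. A *$(D,B,\gamma)$-scheme* for $\mathcal L$ assigns three objects to every distribution $q$ with support $X$: a distribution $\tilde q\in\Delta_N$ with $\tilde q\ge(1-\gamma)q$, a matrix $\Psi\in\mathbb R^{X\times N}$, and a vector $b\in\mathbb R_+^X$. They must satisfy

$$\Psi\mathbf 1=\mathbf 1,\qquad |(\Psi f)(x)-f(x)|\le b(x)\ \ (f\in\mathcal L,\ x\in X),\qquad \langle q,b\rangle\le B,\qquad \|\Psi\|_{\tilde q\to q}^2\le D.$$

**Algorithm 1.** Fix $\eta\in(0,1/2]$ and let $q_1$ be uniform on $X$. In round $t$:

1. Obtain $(\tilde q,\Psi,b)$ from $q_t$. Set $s(x)=s_{\tilde q}(\Psi;x)$ and $\kappa(x)=b(x)+6\eta s(x)$.
2. Play $I_t\sim\tilde q$ and observe $y_t$.
3. Set $Z(x)=\Psi_{xI_t}y_t/\tilde q(I_t)$, and let $\bar Z(x)$ be $Z(x)$ clipped to $[-\frac1{2\eta},\frac1{2\eta}]$.
4. Set $\hat g_t(x)=\bar Z(x)-\kappa(x)$ if $\kappa(x)\le1$, and $\hat g_t(x)=-2$ otherwise.
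5. Set $q_{t+1}(x)\propto q_t(x)\exp(-\eta\hat g_t(x))$.

**Theorem 1.** *If $\mathcal L\subseteq[-1,1]^N$ has a $(D,B,\gamma)$-scheme with $D\ge1$, then the minimax regret against $X$ is at most*

$$17\sqrt{DT\ln|X|}+(4B+2\gamma)T.$$

The proof is in Appendix A. Taking $\Psi=\mathrm{Id}$ and $\tilde q=q$ gives the bound $17\sqrt{dT\ln d}$ for $d$ unstructured arms.

### 2.3 Change of measure

Fix an algorithm and a horizon $n$. Let $\mathbb P_f$ be the law of the history when $l_t=f$ in every round and the offsets are i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$.

**Lemma 2.** *If $\mathbb E_g\sum_{t=1}^n(f(I_t)-g(I_t))^2\le1/1600$, then $\mathbb P_f$ and $\mathbb P_g$ are within total variation distance $1/4$.*

The proof is in Appendix B.

## 3 Linear Estimators for Atomic Loss Spaces

This section converts a regret guarantee into a description of the loss space that behaves well under addition.

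**Definition 3.** Let $C\ge1$. A loss space $\mathcal L$ is *$(C,\delta)$-recoverable* if there are $p\in\Delta_N$ and a linear map $\Phi:\mathbb R^N\to\mathbb R^N$ such that

$$\|\Phi g\|_\infty\le C\|g\|_p\quad(g\in\mathbb R^N),\qquad \|f-\Phi f\|_\infty\le\delta\quad(f\in\mathcal L).$$

**Lemma 4.** *If $\mathcal L$ is atomic and $R_n(\mathcal L)\le r\sqrt n$ with $r\ge1$, then $\mathcal L$ is $(200r,\,5r/\sqrt n)$-recoverable.*

*Proof.* Take an algorithm with regret at most $\frac54r\sqrt n$. Let $p(x)$ be the expected fraction of rounds in which it plays $x$ under $\mathbb P_0$. Put $\tau=1/(40\sqrt n)$, $\delta=5r/\sqrt n$ and $C=\delta/\tau=200r$.

Suppose some $f\in\mathcal L$ has $\|f\|_p\le\tau$ and $h:=\|f\|_\infty>\delta$. By symmetry we may assume $\min f=-h$. Under $\mathbb P_0$, the expected fraction of rounds with $f(I_t)\le-h/2$ is at most $4\tau^2/h^2\le1/4$. Since $n\|f\|_p^2\le1/1600$, Lemma 2 shows that this fraction is at most $1/2$ under $\mathbb P_f$. The regret under $f$ is then at least $nh/4>\frac54r\sqrt n$, a contradiction.

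So $\|f\|_p\le\tau$ implies $\|f\|_\infty\le\delta$. Scaling any other $f\in\mathcal L$ down to norm $\tau$ shows that

$$\|f\|_\infty\le\delta+C\|f\|_p\qquad(f\in\mathcal L).$$

For each arm $x$, the minimax theorem now gives

$$\min_{\phi\in L_2(p),\,\|\phi\|_p\le C}\ \max_{f\in\mathcal L}\big[f(x)-\langle\phi,f\rangle_p\big]=\max_{f\in\mathcal L}\big[f(x)-C\|f\|_p\big]\le\delta.$$

Let $\phi_x$ be a minimizer and define $(\Phi g)(x)=\langle\phi_x,g\rangle_p$. Symmetry of $\mathcal L$ makes the error bound two-sided. ∎

**Lemma 5.** *Suppose $\|\Phi g\|_\infty\le C\|g\|_\mu$ for all $g$. For any $q\in\Delta_N$ and $\sigma>0$, we can write $\Phi=\Phi_0+\Phi_1$ so that, for all $g$,*

$$\operatorname{rank}\Phi_0\le C^2/\sigma^2,\qquad\|\Phi_1g\|_q\le\sigma\|g\|_\mu,\qquad\|\Phi_1g\|_\infty\le C\|g\|_\mu.$$

*Proof.* We have $\|\Phi\|_{\mu\to q}\le C$, so at most $C^2/\sigma^2$ singular values of $\Phi:L_2(\mu)\to L_2(q)$ exceed $\sigma$. Let $\Pi$ be the orthogonal projection in $L_2(\mu)$ onto the corresponding right singular vectors. Take $\Phi_0=\Phi\Pi$ and $\Phi_1=\Phi(\mathrm{Id}-\Pi)$. ∎

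**Lemma 6.** *Let $\mathcal L_i$ be $(C_i,\delta_i)$-recoverable for each $i$ in a nonempty finite set $S$. Put $\bar C=(\sum_{i\in S}C_i^2)^{1/2}$ and $\bar\delta=\sum_{i\in S}\delta_i$. For every $q\in\Delta_N$ there is a subspace $V\ni\mathbf 1$, of dimension at most $9\bar C^2$, such that each $f\in\sum_{i\in S}\mathcal L_i$ can be written as $v+e$ with*

$$v\in V,\qquad\|e\|_q\le3\bar\delta,\qquad\|e\|_\infty\le4\bar C\bar\delta.$$

*Proof.* Consider one summand, with data $(C,\delta,p,\Phi)$, and let $\mu=(p+q)/2$. Then $\|\Phi g\|_\infty\le\sqrt2C\|g\|_\mu$. Apply Lemma 5 with both measures equal to $\mu$ and $\sigma=1/2$. This gives $\operatorname{rank}\Phi_0\le8C^2$ and, for $j\ge1$,

$$\|\Phi_1^jg\|_\mu\le2^{-j}\|g\|_\mu,\qquad\|\Phi_1^jg\|_\infty\le\sqrt2C\,2^{1-j}\|g\|_\mu.$$

Hence $M=\sum_{j\ge0}\Phi_1^j$ converges and is the inverse of $\mathrm{Id}-\Phi_1$. For $f$ in the summand,

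$$f=M\Phi_0f+M(f-\Phi f).$$

The first term lies in the range of $M\Phi_0$, which has dimension at most $8C^2$. The second term, $e$, satisfies

$$\|e\|_q\le\sqrt2\|e\|_\mu\le2\sqrt2\,\delta\le3\delta,\qquad\|e\|_\infty\le\delta+2\sqrt2C\delta\le4C\delta.$$

Now add these decompositions over $i\in S$, and adjoin $\mathbf 1$ to the sum of the subspaces. ∎

The subspace depends on $q$. This suits Algorithm 1, which may use a new estimator in every round.

## 4 Bandit Learning for Additive Loss Spaces

Throughout this section, $\mathcal L$ is the additive loss space of atomic spaces $\mathcal L_1,\dots,\mathcal L_k$, with $k\ge2$. Hidden constants are universal unless stated otherwise.

**Theorem 7 (Main Result).** *Let $1>\alpha_1\ge\alpha_2\ge1/2$ and $\Lambda\ge1$. Suppose that for all $n$,*

$$R_n(\mathcal L_1)\le\Lambda n^{\alpha_1},\qquad R_n(\mathcal L_i)\le\Lambda n^{\alpha_2}\quad(2\le i\le k).$$

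*Then for every $T$,*

$$R_T(\mathcal L)=O\big(k^{3/2}\Lambda^2\sqrt{\ln N}\;T^{\beta(\alpha_1,\alpha_2)}\big).$$

*For regret against a set $X$ of at least two arms, $\ln N$ can be replaced by $\ln|X|$.*

The theorem follows from a bound that needs guarantees for the summands at only one horizon.

**Theorem 8.** *Suppose $R_n(\mathcal L_i)\le r_i\sqrt n$ for some $n$ and all $i$, where $r_i\ge1$. Put $\rho=(\sum_{i=1}^kr_i^2)^{1/2}$. For every $T$ and $X\subseteq[N]$, the minimax regret on $\mathcal L$ against $X$ is at most a universal constant times each of*

$$\rho\sqrt{T\ln|X|}+\rho\,(r_1+r_2+\dots+r_k)\frac T{\sqrt n},\tag{3}$$

$$(\rho^2\ln|X|)^{1/3}T^{2/3}+\rho\,(r_2+\dots+r_k)\frac T{\sqrt n}.\tag{4}$$

Bound (4) spends some rounds on exploration. In return, $r_1$ disappears from the sum in the bias term. This saving is what allows one summand to have a rate worse than $T^{3/4}$.

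### 4.1 Proof of Theorem 8

By Lemma 4, $\mathcal L_i$ is $(C_i,\delta_i)$-recoverable with $C_i=200r_i$ and $\delta_i=5r_i/\sqrt n$. If $|X|=1$, play that arm. Otherwise, let $q$ have support $X$. We construct two schemes.

**The first scheme.** Apply Lemma 6 with $S=[k]$ and the distribution $q$. Take $\tilde q=q$ and $\Psi=P_V$. Then $\Psi\mathbf 1=\mathbf 1$ and $\|\Psi\|_{q\to q}^2\le9\bar C^2$. By (2), we may take

$$b(x)=4\bar C\bar\delta+3\bar\delta\sqrt{s_q(P_V;x)},$$

whose $q$-average is at most $13\bar C\bar\delta$. This is a $(9\bar C^2,13\bar C\bar\delta,0)$-scheme. Since $\bar C=200\rho$, Theorem 1 gives (3).

**The second scheme.** Let $(p,\Phi)$ be the recovery data of $\mathcal L_1$, and put $C=200\rho\ge C_1$. Now let $\bar C$ and $\bar\delta$ refer to $S=\{2,\dots,k\}$, so that $\bar C\le C$. For $\gamma\in(0,1/2]$, sample from $\tilde q=(1-\gamma)q+\gamma p$.

Apply Lemma 6 to $S$ and the distribution $(p+q)/2$. Every $f\in\mathcal L$ is then $f_1+v+e$, with $f_1\in\mathcal L_1$, $v\in V$, and

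$$\|e\|_p\le5\bar\delta,\qquad\|e\|_q\le5\bar\delta,\qquad\|e\|_\infty\le4\bar C\bar\delta.$$

Next apply Lemma 5 with $\mu=p$ and $\sigma=C/\bar C$. The threshold is chosen so that the removed part has rank comparable to our bound on $\dim V$:

$$\operatorname{rank}\Phi_0\le\bar C^2,\qquad\|\Phi_1g\|_q\le(C/\bar C)\|g\|_p,\qquad\|\Phi_1g\|_\infty\le C\|g\|_p.$$

Keeping only the rows of $\Psi$ that lie in $X$, define

$$W=\operatorname{range}\Phi_0+(\mathrm{Id}-\Phi_1)V,\qquad\Psi=\Phi_1+P_W(\mathrm{Id}-\Phi_1).$$

We have $\dim W\le10\bar C^2$. On $X$,

$$f-\Psi f=(\mathrm{Id}-P_W)(\mathrm{Id}-\Phi_1)f.$$

In particular, $\Psi\mathbf 1=\mathbf 1$, because $\mathbf 1\in V$.

*Bias.* Write

$$(\mathrm{Id}-\Phi_1)f=\big[\Phi_0f_1+(\mathrm{Id}-\Phi_1)v\big]+e',\qquad e'=(f_1-\Phi f_1)+e-\Phi_1e.$$

The bracket belongs to $W$, and

$$\|e'\|_\infty\le\delta_1+9C\bar\delta,\qquad\|e'\|_q\le\delta_1+10C\bar\delta/\bar C.$$

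By (2), we may take

$$b(x)=\delta_1+9C\bar\delta+\big(\delta_1+10C\bar\delta/\bar C\big)\sqrt{s_q(P_W;x)}.$$

Its $q$-average is $O(\bar C\delta_1+C\bar\delta)$. Since $r_1\le\rho$ and $(\sum_{i\ge2}r_i^2)^{1/2}\le\sum_{i\ge2}r_i$, we have $\bar C\delta_1\le C\bar\delta$. Therefore $B=O(C\bar\delta)$.

*Variance.* Write $\Psi=P_W+(\mathrm{Id}-P_W)\Phi_1$. The map $\mathrm{Id}-P_W$ is a contraction of $L_2(q)$. Also, $\tilde q\ge q/2$ and $\tilde q\ge\gamma p$. Hence

$$\|\Psi\|_{\tilde q\to q}\le\sqrt2\,\|P_W\|_{q\to q}+\gamma^{-1/2}\|\Phi_1\|_{p\to q}\le\sqrt{20}\,\bar C+C/\sqrt\gamma.$$

So we may take $D=18C^2/\gamma$. Theorem 1 now bounds the regret by

$$O\big(\rho\sqrt{T\ln|X|/\gamma}+\gamma T+C\bar\delta T\big).$$

The choice $\gamma=(\rho^2\ln|X|/T)^{1/3}$ gives (4). If this value exceeds $1/2$, then (4) exceeds $T/2$ and the claim is trivial. ∎

### 4.2 Proof of Theorem 7

Put $\theta_i=2\alpha_i-1$ for $i=1,2$. The case $\theta_1+\theta_2\ge1$ is trivial. Otherwise, (1) reads

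$$\beta=\min\Big\{\frac1{2(1-\theta_1)},\ \frac{2(1-\theta_2)}{3-\theta_1-3\theta_2}\Big\}.\tag{5}$$

For any $n$, Theorem 8 applies with $r_1=\Lambda n^{\theta_1/2}$ and $r_i=\Lambda n^{\theta_2/2}$ for $i\ge2$. Up to a factor $O(k^{3/2}\Lambda^2\sqrt{\ln|X|})$, bounds (3) and (4) become, respectively,

$$n^{\theta_1/2}T^{1/2}+n^{\theta_1-1/2}T\qquad\text{and}\qquad n^{\theta_1/3}T^{2/3}+n^{(\theta_1+\theta_2-1)/2}T.$$

Take $n=\lceil T^{1/(1-\theta_1)}\rceil$ in the first and $n=\lceil T^{2/(3-\theta_1-3\theta_2)}\rceil$ in the second. This gives the two exponents in (5). ∎

### 4.3 Applications

Polynomial guarantees survive even when the number of arms is arbitrarily large.

**Corollary 9 (No Dependence on $N$).**

*(i) If $R_T(\mathcal L_i)\le r_i\sqrt T$ with $r_i\ge1$, then*

$$R_T(\mathcal L)=O\Big(\big(\textstyle\sum_ir_i\big)\big(\sum_ir_i^2\big)^{1/2}\sqrt{T\ln(3T)}\Big).$$

*(ii) Under the hypotheses of Theorem 7, if $\alpha_1+\alpha_2<3/2$, then*

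$$R_T(\mathcal L)=O\big(k^2\Lambda^3\,T^{1-(1-\alpha_1)^2(1-\beta)}\big),$$

*where the constant depends only on $\alpha_1$ and $\alpha_2$.*

*Proof.* Suppose every $f\in\mathcal L$ is within $\epsilon$ of a $d$-dimensional subspace $W$ in the supremum norm. We may assume $\epsilon\le1$, since otherwise the term $2\epsilon T$ below exceeds the trivial bound. The approximants then have norm at most 2.

Each arm defines a functional of norm at most 1 on $(W,\|\cdot\|_\infty)$. By the volume bound, a maximal $1/T$-separated set $X$ of arms has at most $(3T)^d$ elements. Every arm has a neighbor in $X$ whose loss differs from its own by at most $2/T+2\epsilon$, for all $f\in\mathcal L$. So competing only against $X$ costs at most $2+2\epsilon T$.

For (i), apply Lemma 4 at horizon $T$ and Lemma 6 with any $q$. They give $d=O(\rho^2)$ and $\epsilon=O(\rho\sum_ir_i/\sqrt T)$. Now use (3) with $n=T$.

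For (ii), let $n=\lceil T^{(1-\alpha_1)(1-\beta)}\rceil$ and $n'=\lceil n^{1/(2-2\alpha_1)}\rceil$. Every summand has rate at most $\Lambda n^{\alpha_1}$. Fix one, and apply Lemma 4 at horizon $n$ to get $(C,\delta,p,\Phi)$, and at horizon $n'$ to get $(C',\delta')$.

Lemma 6, applied to $(C',\delta')$ with $q=p$, writes each member of the summand as $f=v+e$. Here $\|e\|_p\le3\delta'$, and $v$ lies in a fixed subspace of dimension $O(\Lambda^2n')$. Then

$$\|f-\Phi v\|_\infty\le\delta+3C\delta'=O(\Lambda^2n^{\alpha_1-1}).$$

Adding over the summands gives $d=O(k\Lambda^2T^{(1-\beta)/2})$ and $\epsilon=O(k\Lambda^2T^{-(1-\alpha_1)^2(1-\beta)})$. By Theorem 7, the regret against $X$ is $O(k^2\Lambda^3T^{1-3(1-\beta)/4}\sqrt{\ln(3T)})$. This is within the claimed bound because $(1-\alpha_1)^2\le1/4$. ∎

**Remark 10.** Lemma 4 tests an algorithm only on fixed losses with i.i.d. noise. Hence Theorems 7 and 8 need only stochastic guarantees for the summands, although their conclusions hold against adaptive adversaries.

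Symmetry cannot be dropped. The nondecreasing vectors in $[-1,1]^N$ form a convex set with zero regret, and so do the nonincreasing vectors. Their sum contains every $-\mathbf e_x$, so by Lemma 2 it has linear regret once $N\ge1600T$.

## 5 Lower Bounds

We now show that (1) is optimal. In this section, hidden constants depend only on $\alpha_1$.

**Theorem 11 (Matching Lower Bound).** *Let $1>\alpha_1\ge\alpha_2\ge1/2$ and $T\ge2$. There are atomic loss spaces $\mathcal L_1,\mathcal L_2$ on $N$ arms, with $\ln N=O(\ln^2T)$, such that*

$$R_n(\mathcal L_i)=O(\ln^{3/2}T)\,n^{\alpha_i}\qquad\text{for all }n\ge1\text{ and }i=1,2,$$

*while their additive loss space satisfies $R_T(\mathcal L)=\Omega(T^{\beta(\alpha_1,\alpha_2)})$. The lower bound holds for a fixed loss vector with i.i.d. offsets.*

For these spaces, Theorem 7 gives $R_T(\mathcal L)=O(T^\beta\ln^4T)$. The two bounds therefore agree up to logarithmic factors.

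If $\alpha_1=\alpha_2=1/2$, take $\mathcal L_1=[-1,1]^2$ and $\mathcal L_2=\{0\}$. Theorem 1 bounds their regrets. Lemma 2, with $g=0$ and $f=-\mathbf e_x/(40\sqrt T)$ for the arm $x$ played less often under $\mathbb P_0$, gives $R_T\ge\sqrt T/160$. From now on, assume $\theta_1=2\alpha_1-1>0$, and write $\theta_2=2\alpha_2-1$.

### 5.1 The construction

The first summand hides an advantage of order $h$ among $m$ choices, and supplies probes that reveal it. Put

$$h=T^{\beta-1},\qquad m=\lceil4h^2T\rceil,\qquad K=\frac1{1-2^{-\theta_1/2}},\qquad\lambda=\frac1{100K}.$$

A *level* is a power of two $\nu$ with $h^{-2/(1-\theta_1)}\le\nu\le2m^{1/\theta_1}$. There are $O(\ln T)$ levels. Level $\nu$ is designed for horizons near $\nu$, and has size and amplitude

$$d_\nu=\lceil h^2\nu^{1-\theta_1}\rceil,\qquad u_\nu=h\nu^{-\theta_1/2}.$$

Note that $\sum_\nu u_\nu\le Kh$. Since $h^2\nu^{1-\theta_1}\ge1$, for $\theta\in[0,1]$ we have

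$$u_\nu^{2\theta}d_\nu^{1-\theta}\le2h^2\nu^{1-\theta_1-\theta}.\tag{6}$$

Call a level *masked* if $h^2\nu^{1-\theta_1-\theta_2}\le1$, and *charged* otherwise. The two terms in (5) yield the following two estimates.

First, every level satisfies

$$h^2\nu^{1-2\theta_1}=O(1).\tag{7}$$

This is immediate if $\theta_1\ge1/2$. Otherwise, (5) gives $2\beta-1\le\theta_1/(1-\theta_1)$. Then $\nu=O(T^{1/(1-\theta_1)})$ and $h^2\le T^{-(1-2\theta_1)/(1-\theta_1)}$, which proves (7).

Second,

$$U:=\sum_{\nu\text{ charged}}u_\nu\le\frac K{\sqrt{hT}}.\tag{8}$$

Indeed, a charged level can exist only if $\theta_1+\theta_2<1$. Such a level has $\nu>h^{-2/(1-\theta_1-\theta_2)}$, and so

$$u_\nu^2\,hT\le h^{(3-\theta_1-3\theta_2)/(1-\theta_1-\theta_2)}\,T\le1.$$

The last step holds because (5) gives $1-\beta\ge(1-\theta_1-\theta_2)/(3-\theta_1-3\theta_2)$. Summing the geometric series proves (8).

For each level, fix a matrix $S_\nu\in\{\pm1\}^{d_\nu\times m}$ such that every entry of $d_\nu^{-1}S_\nu^\top S_\nu-\mathrm{Id}$ has absolute value at most $2\sqrt{\ln m/d_\nu}$. Such a matrix exists by Hoeffding's inequality and a union bound over pairs of columns.

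An arm is a tuple $(x,z)$, with $x\in[m]$ and $z=(z_\nu)_\nu$. The coordinate $z_\nu$ is one of $2d_\nu+1$ labelled options in $\mathbb R^m$: the zero vector, a row of $S_\nu$, or the negative of a row. Thus $\ln N=O(\ln^2T)$. Let $\chi(z)=1$ if $z_\nu\ne0$ for some charged level, and $\chi(z)=0$ otherwise.

The space $\mathcal L_1$ consists of the functions

$$f_w(x,z)=\lambda hw_x+\lambda\sum_\nu u_\nu\langle z_\nu,w\rangle,\qquad w\in\mathbb R^m,\quad\sum_x|w_x|\le1.$$

The space $\mathcal L_2$ consists of the functions

$$c\,\chi(z)+\lambda\sum_{\nu\text{ masked}}u_\nu\,\omega_\nu(z_\nu),$$

where $|c|\le1/2$ and each $\omega_\nu$ is an arbitrary function with values in $[-1,1]$. Both spaces are atomic, and their sum lies in $[-1,1]^N$.

### 5.2 Each summand has low regret

Treat the charged coordinates of $\mathcal L_2$ together as one coordinate with two values, $\chi=0$ and $\chi=1$. In both spaces, the loss is then a sum of terms that each depend on one coordinate. The regret is the sum of the coordinate regrets.

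Run one learner per coordinate, with independent randomization. For a given learner, the other terms and $\xi_t$ form an offset in $[-2,2]$ that does not depend on its current draw. It can therefore use Theorem 1 on the halved feedback. For a coordinate with $d$ values and losses bounded by $u$, the better of this method and arbitrary play has regret at most

$$\min\{2un,\ 34\sqrt{dn\ln d}\}=O(\sqrt{\ln d})\,(u^{2\theta}d^{1-\theta})^{1/2}\,n^{(1+\theta)/2}\tag{9}$$

for every $\theta\in[0,1]$. The right side comes from a weighted geometric mean of the two bounds.

**The space $\mathcal L_2$.** Apply (9) and (6) with $\theta=\theta_2$. Each masked level contributes $O(\sqrt{\ln T}\,n^{\alpha_2})$, and $\chi$ contributes $O(\sqrt n)$. Summing over levels gives the stated bound.

**The space $\mathcal L_1$.** Apply (9), (6) and (7) with $\theta=\theta_1$. Each level contributes $O(\sqrt{\ln T}\,n^{\alpha_1})$. For the coordinate $x$, there are three ranges of $n$.

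*Short horizons.* If $n\le h^{-2/(1-\theta_1)}$, arbitrary play costs at most $2hn\le2n^{\alpha_1}$.

*Long horizons.* If $n\ge m^{1/\theta_1}$, Theorem 1 gives $O(\sqrt{mn\ln m})=O(\sqrt{\ln T}\,n^{\alpha_1})$.

*Intermediate horizons.* In the remaining case, choose a level $\nu\in[n,2n)$. Instead of running its learner, draw $z_{\nu,t}$ uniformly from the signed rows of $S_\nu$ in every round. By (7), the regret in that coordinate is at most $2u_\nu n=O(n^{\alpha_1})$. Form the estimate

$$\hat l_t=(h/u_\nu)\,y_t\,z_{\nu,t}\in\mathbb R^m,\qquad\|\hat l_t\|_\infty\le G:=2\nu^{\theta_1/2}.$$

Condition on the past and on the adversary's current choice $(w_t,\xi_t)$. The vector $z_{\nu,t}$ has mean zero and is independent of the other coordinates, so

$$\mathbb E\,\hat l_t=\lambda h\,d_\nu^{-1}S_\nu^\top S_\nu w_t.$$

Each entry differs from the corresponding entry of the true loss $\lambda hw_t$ by at most

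$$2h\sqrt{\ln m/d_\nu}\le2\sqrt{\ln m}\;n^{\alpha_1-1}.$$

Choose $x_t$ by running Hedge on $\hat l_t$. Its regret on these estimates is at most $G\sqrt{2n\ln m}$ for every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The Azuma–Hoeffding maximal inequality gives

$$\mathbb E\max_x\sum_t\big(\hat l_t(x)-\mathbb E_t\hat l_t(x)\big)=O(G\sqrt{n\ln m}),$$

where $\mathbb E_t$ is the conditional expectation above. Adding the bias, the true regret in this coordinate is $O(\sqrt{\ln T}\,n^{\alpha_1})$. Summing over coordinates gives the stated bound.

### 5.3 The sum has high regret

The space $\mathcal L$ contains $g_0=\chi/2$. For each $x^*\in[m]$, it also contains

$$g_{x^*}(x,z)=\frac{\chi(z)}2-\lambda h\,\mathbb 1\{x=x^*\}-\lambda\sum_{\nu\text{ charged}}u_\nu z_\nu(x^*).$$

To obtain this function, take $w=-\mathbf e_{x^*}$, $c=1/2$ and $\omega_\nu(z_\nu)=z_\nu(x^*)$. The masked levels cancel exactly.

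Suppose an algorithm has regret less than $\lambda hT/2$ on all these instances. Under $g_0$, it then plays arms with $\chi=1$ at most $\lambda hT$ times in expectation. Choose an $x^*$ that it plays at most $T/m$ times in expectation under $g_0$. By (8),

$$\mathbb E_{g_0}\sum_t(g_{x^*}(I_t)-g_0(I_t))^2\le\frac{2\lambda^2h^2T}m+2\lambda^3U^2hT\le\frac{\lambda^2}2+2\lambda^3K^2\le\frac1{1600}.$$

By Lemma 2, the expected fraction of rounds with $x_t=x^*$ under $g_{x^*}$ is at most $1/m+1/4\le1/2$.

Every arm with $x\ne x^*$ has nonnegative loss. If $\chi=0$, all charged probes vanish. If $\chi=1$, the loss is at least $1/2-\lambda U\ge0$. The arm $(x^*,0)$ has loss $-\lambda h$. So the regret under $g_{x^*}$ is at least $\lambda hT/2$, a contradiction. Hence $R_T(\mathcal L)\ge\lambda T^\beta/2$, which proves Theorem 11. ∎

## 6 Conclusion

We have determined how bandit regret rates combine when atomic loss spaces are added. The optimal exponent is given by (1), depends only on the two hardest summands, and is the same for stochastic and adversarial losses.

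The exponent is exact up to factors polynomial in $\ln N$ and $\ln T$. When no dependence on $N$ is allowed, Corollary 9 gives the same threshold $\alpha_1+\alpha_2<3/2$, but we have not determined the best exponent. It also remains open how regret combines under exact feedback for spaces that do not contain the constant vectors.

## Appendix A: Proof of Theorem 1

If $|X|=1$, play that arm. Otherwise, put $\eta=\sqrt{\ln|X|/(18DT)}$. If $\eta>1/2$, the claimed bound exceeds $2T$, so assume $\eta\le1/2$.

Let $g_t=l_t+\xi_t\mathbf 1\in[-2,2]^N$. The regret is the same for $g_t$ as for $l_t$. Write $\mathbb E_t$ for expectation given the past and $g_t$. Fix $x\in X$ and suppress it from the notation.

Since $\Psi\mathbf 1=\mathbf 1$, we have $|\mathbb E_tZ-g_t|\le b$. Also, $\mathbb E_tZ^2\le4s$. Clipping changes $Z$ by $(|Z|-\frac1{2\eta})_+\le\eta Z^2/2$, so

$$|\mathbb E_t\bar Z-g_t|\le b+2\eta s.$$

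We claim that

$$\mathbb E_t\exp\big(\eta(\hat g_t-g_t)\big)\le1,\qquad\mathbb E_t\hat g_t\ge g_t-4\kappa,\qquad\mathbb E_t\hat g_t^2\le8s+4,\qquad\eta|\hat g_t|\le1.\tag{10}$$

If $\kappa>1$, then $\hat g_t=-2$ and all four inequalities are immediate. Suppose $\kappa\le1$. The last three follow directly from $\hat g_t=\bar Z-\kappa$ and the bounds above. For the first, note that $\eta|\bar Z-\mathbb E_t\bar Z|\le1$ and that $\exp(u)\le1+u+u^2$ for $|u|\le1$. Therefore

$$\mathbb E_t\exp\big(\eta(\hat g_t-g_t)\big)\le\exp\big(4\eta^2s+\eta(b+2\eta s-\kappa)\big)=1.$$

The first inequality in (10), iterated over $t$ and combined with Jensen's inequality, gives

$$\mathbb E\max_{x\in X}\sum_t(\hat g_t(x)-g_t(x))\le\frac{\ln|X|}\eta.$$

Since $\eta|\hat g_t|\le1$, the exponential-weights potential argument gives

$$\sum_t\langle q_t,\hat g_t\rangle-\min_{x\in X}\sum_t\hat g_t(x)\le\frac{\ln|X|}\eta+\eta\sum_t\langle q_t,\hat g_t^2\rangle.$$

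In every round, $\langle q_t,s\rangle\le D$ and $\langle q_t,\kappa\rangle\le B+6\eta D$. Combining these facts with (10) and $D\ge1$ yields

$$\mathbb E\Big[\sum_t\langle q_t,g_t\rangle-\min_{x\in X}\sum_tg_t(x)\Big]\le\frac{2\ln|X|}\eta+36\eta DT+4BT\le17\sqrt{DT\ln|X|}+4BT.$$

Sampling from $\tilde q\ge(1-\gamma)q_t$ instead of $q_t$ costs at most $2\gamma$ per round. ∎

## Appendix B: Proof of Lemma 2

Let $\psi(z)=\cos(\pi z/2)$ on $[-1,1]$, and $\psi(z)=0$ elsewhere. Two copies of the offset density, shifted by $a$ relative to each other, have Hellinger affinity

$$\int\psi(z-a)\psi(z)\,dz=1-\frac12\int(\psi(z-a)-\psi(z))^2dz\ge1-\frac{a^2}2\int\psi'^2=1-\frac{\pi^2a^2}8.$$

Put $a_t=f(I_t)-g(I_t)$. Define a law $\mathbb P'$ that generates $y_t$ from $f$ when $\sum_{j\le t}a_j^2\le1/100$, and from $g$ otherwise. Along every history, the squared shifts between $\mathbb P'$ and $\mathbb P_g$ sum to at most $1/100$.

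The affinity $H$ of $\mathbb P'$ and $\mathbb P_g$ is an average of products of one-round affinities. (The average is over the process whose observation kernels are the normalized geometric means of theirs.) Hence $H\ge1-\pi^2/800$, and the total variation distance between the two laws is at most $\sqrt{1-H^2}\le\pi/20$.

The laws $\mathbb P'$ and $\mathbb P_f$ agree on the event $E=\{\sum_ta_t^2\le1/100\}$. Markov's inequality gives $\mathbb P_g(E^c)\le1/16$. Thus, for every event $A$,

$$\mathbb P_f(A)\ge\mathbb P'(A\cap E)\ge\mathbb P_g(A)-\frac1{16}-\frac\pi{20}\ge\mathbb P_g(A)-\frac14.$$

Applying this to the complement of $A$ as well completes the proof. ∎
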